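# A short proof of the iteration complexity of the accelerated constrained level-bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract**
We give an elementary proof of the complexity theorem of Chen, Ye and Zhang for the accelerated constrained level-bundle (ACLB) method. The setting is convex optimization over a compact set, with nonsmooth, weakly smooth or smooth objective and constraints, and an optional max-type term in the objective. Past an explicit threshold, the $k$th inner iteration either makes a long step or contracts a residual. Each outcome spends an amount of order $1/k$ from a bounded budget, so the divergence of the harmonic series forces termination. No weighted telescoping or Hölder inequality is used, and any averaging weights in $(0,1]$ of order $1/k$ are allowed. We recover the published order of the oracle complexity for all parameter values. We prove the explicit bound on the number of outer iterations with two constants corrected. Both corrections concern the max-type term, and examples show that the bound is false without them.

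**Keywords** Convex optimization · Level-bundle method · Acceleration · Functional constraints · Iteration complexity

## 1 Introduction

### 1.1 Problem description

Let $X\subset\mathbb R^d$ be a compact convex set of Euclidean diameter $D>0$. We consider the problem

$$F^*:=\min_{x\in X}\{F(x):=f_0(x)+f(x)\}\quad\text{s.t.}\quad g_i(x)\le 0,\ \ i=1,\dots,n_c, \tag{1}$$

and assume that it has a solution $x^*$. A point $x\in X$ is an *$\epsilon$-solution* if $F(x)-F^*\le\epsilon$ and $g_i(x)\le\epsilon$ for all $i$.

For a convex function $\varphi$, write $\ell_\varphi(z,u):=\varphi(z)+\langle\varphi'(z),u-z\rangle$, where $\varphi'(z)$ is the subgradient supplied by the first-order oracle. The functions $\varphi_0:=f_0$ and $\varphi_i:=g_i$ $(i\ge1)$ are convex. For some $M_i>0$ and $\rho_i\in[0,1]$ they satisfy

$$\varphi_i(u)-\ell_{\varphi_i}(z,u)\le\frac{M_i}{1+\rho_i}\|u-z\|^{1+\rho_i},\qquad u,z\in X. \tag{2}$$

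The term $f$ is of max type:

$$f(x):=\max_{y\in Y}\{\langle Ax,y\rangle-\chi(y)\},$$

where $Y$ is compact and convex, $A$ is linear, and $\chi$ is closed, proper and convex. Its subgradients have the form $A^\top y$ with $y\in Y$.

Let $v$ be a differentiable function on $Y$, strongly convex with modulus $\sigma_v$ and minimized at $c_v$. Put $W(y,z):=v(y)-v(z)-\langle\nabla v(z),y-z\rangle$, and fix a positive number $D_{v,Y}\ge\max_{y,z\in Y}W(y,z)$. For $\eta>0$, define

$$f_\eta(x):=\max_{y\in Y}\{\langle Ax,y\rangle-\chi(y)-\eta W(y,c_v)\}.$$

By Nesterov's smoothing theorem [11, Sect. 2], $f_\eta$ is convex and differentiable, and

$$f_\eta\le f\le f_\eta+\eta D_{v,Y},\qquad f_\eta(u)-\ell_{f_\eta}(z,u)\le\frac{\|A\|^2}{2\eta\sigma_v}\|u-z\|^2. \tag{3}$$

Our bounds are expressed through the quantities

$$B_i:=\frac{M_iD^{1+\rho_i}}{1+\rho_i},\qquad B_f:=\|A\|D\sqrt{2D_{v,Y}/\sigma_v},\qquad \hat V:=\max\{B_0+B_f,\,B_1,\dots,B_{n_c}\},$$

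$$T(s):=\max\Big\{\frac{B_f}{s},\ \max_{0\le i\le n_c}\Big(\frac{B_i}{s}\Big)^{2/(1+3\rho_i)}\Big\},\qquad s>0. \tag{4}$$

If $f$ is absent, set $f=f_\eta=0$ and $\|A\|=B_f=0$. If $f_0$ is absent, set $f_0=0$ and $M_0=0$.

### 1.2 Related work

Level methods go back to Lemaréchal, Nemirovskii and Nesterov [7]. Their analysis shows that every step is long until the gap has shrunk, while the squared step lengths have a bounded sum. Restricted-memory and constrained variants were developed in [1, 5, 13].

Lan [6] combined the level method with Nesterov's acceleration and smoothing; see also [2]. Chen, Ye and Zhang [3] extended this approach to (1). Their method, ACLB, and their main result [3, Theorem 6] are the subject of this paper. Deng, Lan and Lin [4] later obtained optimal orders for other accelerated level methods, assuming that the optimal value is known or that a Lagrange multiplier exists.

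The accelerated analyses in [2, 3, 4, 6] follow a common plan. A one-step inequality is multiplied by weights fitted to the averaging parameters $\alpha_k$ and then summed. The resulting weighted sum of powers of step lengths is estimated by Hölder's inequality.

The closest precedent for our argument is the work of Lin and Zhang [8, 9] on piecewise smooth problems. They single out and count the iterations in which the residual fails to contract by the factor $1-\alpha_k/2$, within a weighted telescoping analysis. We use the same benchmark factor. Tolerating a linearization error proportional to $\alpha_k$ is familiar from Nesterov's universal method [12]. Bounds on the movement of the iterates are converted into accelerated rates, in non-Euclidean settings, in [10].

### 1.3 Contribution

We prove that ACLB finds an $\epsilon$-solution of (1) with $\mathcal O(1/\epsilon)$ calls to its gap reduction procedure and

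$$\mathcal O\Big(\sum_{i=0}^{n_c}M_i^{\frac{2}{1+3\rho_i}}\,\epsilon^{-\frac{3(1+\rho_i)}{1+3\rho_i}}+\|A\|\,\epsilon^{-2}\Big) \tag{5}$$

calls to the first-order oracle. These are the orders in [3, Theorem 6], here with a separate exponent for each constraint.

Our proof returns to the step-counting idea of [7]. Call the $k$th step of the procedure *long* if its length is at least $D/\sqrt k$. The sum of $1/k$ over long steps is at most $1$, because the squared step lengths add up to at most $D^2$. Past a threshold, every other step contracts the residual by the factor $1-\alpha_k/2$. The residual can fall only by a constant factor before the procedure stops, so the sum of $1/k$ over these steps is bounded as well. Hence the procedure stops within a constant multiple of the threshold.

This replaces the weights, the weighted summation, Hölder's inequality and the final case distinction of [3]. It also removes two hypotheses of [3], namely

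$$\alpha_1=1\qquad\text{and}\qquad (1-\alpha_{k+1})/\alpha_{k+1}^2\le1/\alpha_k^2. \tag{6}$$

For example, $\alpha_k=1/k$ is now allowed. The outer loop is handled by a single potential. Beyond elementary convex analysis, the only result we quote is (3), on which the method itself is built.

When $f$ is present, the explicit bound in [3, Theorem 6(a)] is false as printed, and we prove it with two corrections:

- The constant that bounds the initial gap is replaced by $\hat V$.
- The $1/\epsilon$ term receives a factor $\kappa$ that depends only on the method's parameters $\beta$ and $\theta$. This factor equals $1$ unless $\beta(2+\theta)>2$.

Neither correction changes the orders. When $f$ is absent, our explicit bound is the printed one.

### 1.4 Paper organization

Section 2 recalls the method, and Sect. 3 contains the proof. Section 4, which the proof does not use, gives the counterexamples to the printed constants. We close with remarks in Sect. 5.

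## 2 Accelerated constrained level-bundle method

The method of [3] maintains a point $x\in X$, a lower bound $L\le F^*$ and the *gap* $\Delta=h(x,L)$, where

$$h(x,L):=\max\{F(x)-L,\ g_1(x),\dots,g_{n_c}(x)\}.$$

If $\Delta\le\epsilon$, then $x$ is an $\epsilon$-solution. The parameters are $\beta,\theta\in(0,1)$, and we put $q:=1-\beta+\beta\theta\in(0,1)$. Of the averaging weights we require only that, for fixed constants $0<c_1\le1\le c_2$,

$$0<\alpha_k\le1\qquad\text{and}\qquad c_1/k\le\alpha_k\le c_2/k\qquad(k\ge1). \tag{7}$$

**Procedure 1** Gap reduction, $(x^+,L^+,\Delta^+)=\mathcal G(x,L,\Delta)$

1. Put $l=(1-\beta)\Delta$, $\delta=\beta\theta\Delta/2$ and $\eta=\delta/D_{v,Y}$. Let $F_\eta=f_0+f_\eta$ and $h_\eta=\max\{F_\eta-L,g_1,\dots,g_{n_c}\}$. Start with $R_0=X$, $x_0^u=x_0=x$ and $k=1$.
2. Query the oracle at $x_k^l=(1-\alpha_k)x_{k-1}^u+\alpha_kx_{k-1}$, and form
$$\underline R_k=\{z\in R_{k-1}:\ \ell_{F_\eta}(x_k^l,z)-L\le l,\ \ \ell_{g_i}(x_k^l,z)\le0\text{ for all }i\}.$$
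3. If $\underline R_k=\emptyset$, **stop** with $x^+=x_{k-1}^u$, $L^+=L+l$ and $\Delta^+=h(x^+,L^+)$. Otherwise let $x_k$ be the projection of $x$ onto $\underline R_k$.
4. Put $\tilde x_k^u=(1-\alpha_k)x_{k-1}^u+\alpha_kx_k$. Let $x_k^u=\tilde x_k^u$ if $h_\eta(\tilde x_k^u)<h_\eta(x_{k-1}^u)$, and $x_k^u=x_{k-1}^u$ otherwise. If $h(x_k^u,L)\le l+2\delta$, **stop** with $x^+=x_k^u$, $L^+=L$ and $\Delta^+=h(x^+,L^+)$.
5. Choose a closed convex set $R_k$ with
$$\underline R_k\subseteq R_k\subseteq\overline R_k:=\{z\in X:\langle x_k-x,z-x_k\rangle\ge0\}.$$
Increase $k$ by one and return to Step 2.

The choice in Step 5 is possible because $\underline R_k\subseteq\overline R_k$ is the optimality condition of the projection. Each iteration makes one first-order query and a bounded number of further function evaluations. By (3),

$$h_\eta\le h(\cdot,L)\le h_\eta+\delta. \tag{8}$$

**Algorithm 1** ACLB

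1. Given $\epsilon>0$ and $p_0\in X$, let $\hat x_0$ minimize $\ell_F(p_0,\cdot)$ over $\{z\in X:\ell_{g_i}(p_0,z)\le0\text{ for all }i\}$. Put $L_0=\ell_F(p_0,\hat x_0)$, $\Delta_0=h(\hat x_0,L_0)$ and $n=0$.
2. While $\Delta_n>\epsilon$, compute $(\hat x_{n+1},L_{n+1},\Delta_{n+1})=\mathcal G(\hat x_n,L_n,\Delta_n)$ and increase $n$ by one.
3. Return $\hat x_n$.

## 3 Convergence analysis

We first study one call to $\mathcal G$ with $\Delta=h(x,L)>0$. Define the residuals $r_k$, the relative step lengths $s_k$ and a constant $\tau$ by

$$r_k:=h_\eta(x_k^u)-l,\qquad s_k:=\frac{\|x_k-x_{k-1}\|}{D},\qquad \tau:=\frac{c_1\beta\theta}{8c_2^2}.$$

**Lemma 1** *Suppose that (7) holds and that $\mathcal G$ completes iterations $1,\dots,K$ without stopping, where $K\ge1$. Then:*

(a) $2\delta/\theta\ge r_0\ge r_1\ge\dots\ge r_K>\delta$.

(b) $s_1^2+\dots+s_K^2\le1$.

(c) *If $T(\tau\Delta)\le k\le K$ and $s_k^2<1/k$, then $r_k\le(1-\alpha_k/2)\,r_{k-1}$.*

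*Proof* (a) Step 4 makes $r_k$ nonincreasing. By (8), $r_0\le\Delta-l=2\delta/\theta$. The stopping test failed at iteration $K$, so (8) also gives $r_K\ge h(x_K^u,L)-\delta-l>\delta$.

(b) We have $\langle x_{k-1}-x,x_k-x_{k-1}\rangle\ge0$. For $k=1$ this holds because $x_0=x$, and for $k\ge2$ because $x_k\in R_{k-1}\subseteq\overline R_{k-1}$. Hence $\|x_k-x\|^2\ge\|x_{k-1}-x\|^2+D^2s_k^2$. Sum over $k$ and use $\|x_K-x\|\le D$.

(c) Let $\mu:=\tau\Delta=c_1\delta/(4c_2^2)$. The condition $k\ge T(\mu)$ says that $B_i\le\mu k^{(1+3\rho_i)/2}$ for all $i$ and that $B_f\le\mu k$. Moreover,

$$\|\tilde x_k^u-x_k^l\|=\alpha_ks_kD\le tD,\qquad t:=c_2k^{-3/2}.$$

By (2) and (3), linearizing $\varphi_i$ or $f_\eta$ at $x_k^l$ causes an error at $\tilde x_k^u$ of at most

$$B_it^{1+\rho_i}\le\frac{c_2^2\mu}{k}\qquad\text{or}\qquad\frac{B_f^2t^2}{4\delta}\le\frac{\mu}{4\delta}\cdot\frac{c_2^2\mu}{k}\le\frac{c_2^2\mu}{k},$$

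respectively. Here $c_2^2\mu/k=c_1\delta/(4k)\le\alpha_k\delta/4$.

Let $\varphi$ be any of $F_\eta-L,g_1,\dots,g_{n_c}$, and put $\ell=\ell_\varphi(x_k^l,\cdot)$. We have just shown that $\varphi(\tilde x_k^u)\le\ell(\tilde x_k^u)+\alpha_k\delta/2$. Convexity gives $\ell(x_{k-1}^u)\le l+r_{k-1}$, and $x_k\in\underline R_k$ gives $\ell(x_k)\le l$. Since $\ell$ is affine and $\delta<r_{k-1}$,

$$\varphi(\tilde x_k^u)-l\le(1-\alpha_k)r_{k-1}+\alpha_k\delta/2\le(1-\alpha_k/2)\,r_{k-1}.$$

Take the maximum over $\varphi$ and use $h_\eta(x_k^u)\le h_\eta(\tilde x_k^u)$. □

**Proposition 2** *Under (7), a call to $\mathcal G$ with $\Delta=h(x,L)>0$ performs at most $3(2/\theta)^{2/c_1}\lceil T(\tau\Delta)\rceil$ iterations.*

*Proof* Let $m=\lceil T(\tau\Delta)\rceil\ge1$, and suppose that $K\ge m$ iterations pass without stopping. For $m\le k\le K$, Lemma 1(c) shows that either $s_k^2\ge1/k$ or $\ln(r_{k-1}/r_k)\ge\alpha_k/2\ge c_1/(2k)$. Both quantities are nonnegative, so in either case

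$$\frac1k\le s_k^2+\frac{2}{c_1}\ln\frac{r_{k-1}}{r_k}.$$

Summing and using Lemma 1(a) and (b), we obtain

$$\ln\frac{K+1}{m}\le\sum_{k=m}^K\frac1k\le1+\frac{2}{c_1}\ln\frac2\theta .$$

Thus $K+1\le3(2/\theta)^{2/c_1}m$. □

We turn to the outer loop. Define

$$\gamma:=\begin{cases}1,&\text{if $f$ is absent},\\ \max\{1,\ \beta(1+\theta/2)\},&\text{otherwise},\end{cases}\qquad\quad\kappa:=1+\log_{1/q}\gamma.$$

**Lemma 3** *If $L\le F^*$, then the output of $\mathcal G$ satisfies one of the following:*

(i) $L^+=L$ *and* $\Delta^+\le q\Delta$;

(ii) $L^+=L+(1-\beta)\Delta<F^*$ *and* $\Delta^+\le\gamma\Delta$.

*Proof* A stop in Step 4 gives (i), since $l+2\delta=q\Delta$.

Suppose that $\mathcal G$ stops in Step 3. If $F^*\le L+l$, then $x^*$ satisfies every cut in Step 2, because the cuts are built from minorants of $F$ and the $g_i$. Since $R_k\supseteq\underline R_k$, the point $x^*$ then lies in every $\underline R_k$, a contradiction. So $L^+<F^*$.

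Finally, $h_\eta(x^+)\le h_\eta(x)\le\Delta$. Hence $g_i(x^+)\le\Delta$ for all $i$, and $F(x^+)-L^+\le\Delta+\delta-l=\beta(1+\theta/2)\Delta$. If $f$ is absent, the term $\delta$ drops out. □

**Theorem 4** *Let problem (1) satisfy the assumptions of Sect. 1.1, let $\beta,\theta\in(0,1)$, and let (7) hold in every call to $\mathcal G$. Then Algorithm 1 returns an $\epsilon$-solution. If $\epsilon\ge\hat V$, it makes no call to $\mathcal G$. If $0<\epsilon<\hat V$, the following hold.*

(a) *The number of calls to $\mathcal G$ is at most*

$$N(\epsilon):=1+\kappa\,\frac{F^*-L_0}{(1-\beta)\epsilon}+\log_{1/q}\frac{\hat V}{\epsilon}=\mathcal O(1/\epsilon). \tag{9}$$

*Here $\kappa=1$ if $f$ is absent or $\beta(2+\theta)\le2$.*

(b) *Apart from the initial query at $p_0$, the number of calls to the first-order oracle is at most $C\,T(\epsilon)N(\epsilon)$, where $C:=6\tau^{-2}(2/\theta)^{2/c_1}$. In particular, it is of the order (5) as $\epsilon\downarrow0$.*

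*Proof* The point $x^*$ is feasible for the initial subproblem, so $L_0\le\ell_F(p_0,x^*)\le F^*$. By Lemma 3, $L_n\le F^*$ for all $n$. Hence the returned point is an $\epsilon$-solution.

Next we check that $\Delta_0\le\hat V$. Write $f'(p_0)=A^\top y$ and $f'(\hat x_0)=A^\top y'$ with $y,y'\in Y$. Strong convexity of $v$ gives $\|y'-y\|^2\le2D_{v,Y}/\sigma_v$, so

$$f(\hat x_0)-\ell_f(p_0,\hat x_0)\le\langle y'-y,A(\hat x_0-p_0)\rangle\le B_f.$$

Together with (2), this yields $F(\hat x_0)-L_0\le B_0+B_f$ and $g_i(\hat x_0)\le B_i$. Thus $\Delta_0\le\hat V$, which also settles the case $\epsilon\ge\hat V$.

(a) For each $n$ at which a call is made, we have $\Delta_n>\epsilon$, and therefore

$$\Phi_n:=\kappa\,\frac{F^*-L_n}{(1-\beta)\epsilon}+\log_{1/q}\frac{\Delta_n}{\epsilon}>0. \tag{10}$$

We claim that $\Phi$ falls by at least $1$ from one call to the next. In case (i) of Lemma 3, the first term is unchanged and the second falls by at least $1$. In case (ii), the first term falls by at least $\kappa$ and the second rises by at most $\log_{1/q}\gamma=\kappa-1$. This proves the claim, so there are at most $1+\Phi_0\le N(\epsilon)$ calls.

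(b) Since $\epsilon<\hat V$, one of $B_f,B_0,\dots,B_{n_c}$ exceeds $\epsilon/2\ge\tau\epsilon$, so $T(\tau\epsilon)\ge1$. The function $T$ is decreasing, and the exponents in (4) are at most $2$. For $\Delta>\epsilon$ we therefore have

$$\lceil T(\tau\Delta)\rceil\le2T(\tau\epsilon)\le2\tau^{-2}T(\epsilon).$$

By Proposition 2, each call makes at most $C\,T(\epsilon)$ queries. Multiply by (9), and note that $1+\frac{2}{1+3\rho}=\frac{3(1+\rho)}{1+3\rho}$. □

This completes the proof of the main result. The same two estimates give a better order when a Lagrange multiplier exists. The use of a multiplier to speed up the lower bounds follows [4], where the order below is obtained for different algorithms.

**Corollary 5** *Under the assumptions of Theorem 4, suppose that some $\lambda\in\mathbb R_+^{n_c}$ satisfies $F^*\le F(z)+\sum_i\lambda_ig_i(z)$ for all $z\in X$. Then Algorithm 1 performs at most*

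$$4C\Big(1+\log_{1/q}2+\frac{2\kappa(1+\|\lambda\|_1)}{1-\beta}\Big)\,T(\epsilon)$$

*inner iterations in total.*

*Proof* Taking $z=\hat x_n$ gives $F^*-L_n\le(1+\|\lambda\|_1)\Delta_n$. For $j\ge0$, let $\epsilon_j=2^j\epsilon$, and let $n_j$ be the first index with $\Delta_n\le\epsilon_j$. The ranges $n_{j+1}\le n<n_j$ partition the calls. In a nonempty range we have $\epsilon_j<\hat V$, all input gaps exceed $\epsilon_j$, and the first of them is at most $2\epsilon_j$.

The potential (10), with $\epsilon_j$ in place of $\epsilon$, therefore bounds the number of calls in the range by the expression in parentheses. By the proof of Theorem 4(b), each of them has at most $C\,T(\epsilon_j)\le2^{-j/2}C\,T(\epsilon)$ iterations. Finally, $\sum_{j\ge0}2^{-j/2}<4$. □

## 4 Two counterexamples

For one constraint, the bound printed in [3, Theorem 6(a)] is (9) with $\kappa=1$ and with $\hat V$ replaced by $V':=\max\{2B_f/D,\,B_0,\,B_1\}$. We show that each of the two differences makes it fail.

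In both examples, $n_c=1$, $Y=[0,1]$, $v(y)=y^2/2$, $\sigma_v=1$ and $D_{v,Y}=1/2$. We take $R_k=\underline R_k$ and $\alpha_k=2/(k+1)$, which satisfies (6) and (7).

### 4.1 The initial gap

For $s>0$, let $X=[0,s]$, $f_0(x)=2x^2/s^2$, $A=1$ and $\chi=0$, so that $f(x)=\max\{x,0\}$. Let $g_1\equiv-1$. We may take $\rho_0=1$, $B_0=2$ and $B_1=1$, and we have $B_f=s$ and $V'=2$.

With $p_0=0$ and $f'(0)=0$, the function $\ell_F(p_0,\cdot)$ vanishes, so $\hat x_0=s$ is an admissible choice. Then $L_0=F^*=0$ and $\Delta_0=2+s=\hat V$. For $2<\epsilon<2+s$, at least one call is made, but the printed bound is less than $1$.

### 4.2 Growth of the gap

The proof in [3] asserts that $\Delta^+\le\Delta$ in every call. This can fail, because Step 4 compares values of $h_\eta$ while the gap is measured by $h$. In the following example it fails often enough to violate (9) with $\kappa=1$.

Let $\beta=\theta=0.9$ and $\epsilon=1$, so that $q=0.91$. Take $A=0$ and $\chi(y)=1-y$. Then $f\equiv0$, and $F_\eta=f_0-0.405\Delta$ whenever $\Delta\le1.2$.

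Fix an even $J>0$ and numbers $1.05\ge w_{-1}>w_0>\dots>w_J>1$. Put $L_{-1}=-0.505$, $\Delta_{-1}=1$ and $L_0=0$. For $0\le j\le J$, define

$$(\Delta_j,\ L_{j+1}):=\begin{cases}(w_j,\ L_j+0.1w_j),&j\text{ even},\\ (1.2,\ L_j),&j\text{ odd}.\end{cases}$$

Let $X$ be the convex hull of an orthonormal basis $u_{-1},u_0,\dots,u_J,u_*$ of $\mathbb R^{J+3}$. For $-1\le j\le J$, define linear forms $a_j$ and $b_j$ by the following values, omitting the column $u_{j+1}$ when $j=J$.

| | at $u_j$ | at $u_{j+1}$ | at $u_*$ | at other vertices |
|---|---|---|---|---|
| $a_j$ | $L_j+\Delta_j$ | $L_j+0.505\Delta_j$ | $L_J+1$ | $0$ |
| $b_j$ | $w_j$ | $0$ | $0$ | $1$ |

Let $f_0=\max_ja_j$ and $g_1=\max_jb_j$. At $u_j$ the only active pieces are $a_j$ and $b_j$, so these are the linearizations there. The only feasible point is $u_*$, and $F^*=L_J+1$. For $j<J$, the set $\{z\in X:b_j(z)\le0\}$ is the segment from $u_{j+1}$ to $u_*$, along which $a_j$ strictly increases. In particular, $p_0=u_{-1}$ gives the initial triple $(u_0,L_0,\Delta_0)$.

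Consider a call with input $(u_j,L_j,\Delta_j)$, where $0\le j<J$. The first cuts are $a_j\le L_j+0.505\Delta_j$ and $b_j\le0$, so $\underline R_1=\{u_{j+1}\}$. The value $F_\eta(u_{j+1})-L_j$ equals $1.2-0.305w_j$ for even $j$ and $w_{j+1}-0.486$ for odd $j$. Both are below $1$. Hence $h_\eta(u_{j+1})=w_{j+1}<w_j\le h_\eta(u_j)$, and $x_1^u=u_{j+1}$.

- If $j$ is odd, then $h(u_{j+1},L_j)=w_{j+1}<1.2q$, and the call stops in Step 4.
- If $j$ is even, then $h(u_{j+1},L_j)>1.2$, and the call continues with $x_2^l=u_{j+1}$. Since $g_1(u_{j+1})>0$, we get $\underline R_2=\emptyset$, and the call stops in Step 3.

In both cases the output is $(u_{j+1},L_{j+1},\Delta_{j+1})$. All these gaps exceed $\epsilon$, so more than $J$ calls are made.

On the other hand, $(F^*-L_0)/((1-\beta)\epsilon)\le0.525J+10$. Condition (2) holds with $\rho_0=\rho_1=0$ and $M_0,M_1=\mathcal O(J^{3/2})$, so $V'=\hat V=\mathcal O(J^{3/2})$. With $\kappa=1$, the bound (9) would be at most $0.525J+\mathcal O(\log J)$, which is less than $J$ for large $J$.

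## 5 Concluding remarks

The exponent in the inner bound comes from a single comparison. A step of length $D/\sqrt k$, damped by $\alpha_k$, causes a linearization error of order $k^{-3(1+\rho)/2}$, while averaging gains an amount of order $\Delta/k$. The gain dominates once $k$ is of order $\Delta^{-2/(1+3\rho)}$. Since one call has to reduce the residual only by a constant factor, nothing more is needed.

The price is the factor $(2/\theta)^{2/c_1}$ in Proposition 2, which the weighted summation avoids. It does not depend on the problem or on $\epsilon$, and so it is absorbed by the unspecified constant in [3, Theorem 6(b)]. Under the additional hypotheses (6) of [3], we have $1/\alpha_{k+1}\le1/\alpha_k+1$ and hence $\alpha_k\ge1/k$. One can then take $c_1=1$, and the factor is $4/\theta^2$.

## References

1. Ben-Tal, A., Nemirovski, A.: Non-Euclidean restricted memory level method for large-scale convex optimization. Math. Program. **102**, 407–456 (2005)
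2. Chen, Y., Lan, G., Ouyang, Y., Zhang, W.: Fast bundle-level methods for unconstrained and ball-constrained convex optimization. Comput. Optim. Appl. **73**(1), 159–199 (2019)
3. Chen, Y., Ye, X., Zhang, W.: Acceleration techniques for level bundle methods in weakly smooth convex constrained optimization. Comput. Optim. Appl. (2020). https://doi.org/10.1007/s10589-020-00208-9
4. Deng, Q., Lan, G., Lin, Z.: Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319 (2024)
5. Kiwiel, K.C.: Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities. Math. Program. **69**(1), 89–109 (1995)
6. Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. **149**(1–2), 1–45 (2015)
7. Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. **69**(1), 111–147 (1995)
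8. Lin, Z., Zhang, Z.: Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization. arXiv:2601.14680 (2026)
9. Lin, Z., Zhang, Z.: Accelerated prox-level methods for unknown piecewise-smooth optimization II: function-constrained optimization. arXiv:2609.03251 (2026)
10. Martínez-Rubio, D., Bullins, B., Guzmán, C., Molina, M.: Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880 (2026)
11. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**(1), 127–152 (2005)
12. Nesterov, Y.: Universal gradient methods for convex optimization problems. Math. Program. **152**, 381–404 (2015)
13. van Ackooij, W., de Oliveira, W.: Level bundle methods for constrained convex optimization with various oracles. Comput. Optim. Appl. **57**(3), 555–597 (2014)
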